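\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\Hier}{\ensuremath{\mathtt{HierSignSGD}}}
\newcommand{\DC}{\ensuremath{\mathtt{DC\text{-}HierSignSGD}}}

\title{A Short Convergence Proof for Drift-Corrected Hierarchical Sign-Based Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
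In sign-based hierarchical federated learning, devices vote on the signs of a gradient, edge servers follow the majority, and a cloud server averages the edge models. Kazemi, Azimi-Abarghouyi, Fodor, and Fischione gave nonconvex convergence bounds for this scheme and for its drift-corrected version, \DC. Their analysis has three stages and uses sign-error probabilities, the Markov and Cantelli inequalities, and optimal decoding of a repetition code. We prove all three of their theorems by one short argument that needs none of these tools. Each vote is compared with the mean of the quantities being voted on, rather than with the global gradient. A pointwise inequality then controls the noise, and every remaining estimate is deterministic. The proof allows dependent votes and arbitrary tie-breaking. It also covers the first training round, in which no correction is available and the original estimate does not apply. The resulting bound has half the original heterogeneity term, which is best possible, and all other constants are unchanged.
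\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, SignSGD, majority vote, drift correction, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL) trains a shared model on data that remain on the participating devices~\cite{mcmahan}. Hierarchical FL (HFL) places edge servers between the devices and the cloud, so that most messages travel over short links. When those links have little capacity, a device can send just the sign of each stochastic-gradient coordinate, as in SignSGD~\cite{bernstein}.

Signs, however, do not average as gradients do. If two clusters hold different data, their sign steps may cancel although the global gradient is large. Kazemi \emph{et al.}~\cite{kazemi} quantified this effect for the algorithm \Hier. They also proposed \DC, which adds a correction of strength $\rho$ before the sign is taken. Their main theorem bounds the average gradient norm, with the inter-cluster dissimilarity $\zeta$ entering only through the term $2(1-\rho)\zeta$.

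Their proof estimates the probability that a transmitted sign disagrees with the sign of the \emph{global} gradient. This probability mixes sampling noise, heterogeneity, local drift, and the age of the correction. A further argument must then carry the estimate through the majority vote. Only the first of the four effects needs probability, and the purpose of this paper is to show that separating it from the other three gives a shorter and more elementary proof.

\subsection{Related Literature}

The analysis of SignSGD by smoothness and telescoping, which we retain, is due to Bernstein \emph{et al.}~\cite{bernstein}. That work also introduced the treatment of majority voting by Cantelli's inequality and repetition codes that is adapted in~\cite{kazemi}. Chen \emph{et al.}~\cite{chen} instead interpret the vote as the sign of a median, and obtain bounds in terms of the bias and variance of that median. For a single worker, it is standard to avoid error probabilities by a pointwise inequality such as $\langle\bg,\sgn(\mathbf{x})\rangle\ge\|\bg\|_1-2\|\mathbf{x}-\bg\|_1$; see~\cite{cutkosky,sun} for arguments of this kind for normalized and signed steps.

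The closest antecedent of our voting lemma is the elementary fact that a wrong majority requires at least half of the voters to be wrong. Paz, Danjou, and El Mhamdi~\cite[Lemma~5.1]{paz} prove a sharp version with adversarial voters and apply it to SignSGD in a flat network with homogeneous data. Inserted directly into the proof in~\cite{kazemi}, this count would multiply every sign-error term by up to two, and so would not give the stated constants. We apply it only to centered noise, where the factor of two is recovered.

Drift corrections that sum to zero across clients are familiar from SCAFFOLD~\cite{scaffold} and its hierarchical extension~\cite{fang}. Takezawa \emph{et al.}~\cite{takezawa} apply such corrections before a linear minimization oracle, of which the sign map is an example, in a flat network with momentum and no voting. They also show that the uncorrected method can stall, and our example in Section~\ref{sec:example} is of the same kind. For the bounds of~\cite{kazemi} themselves, we know of no earlier proof other than the original one.

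\subsection{Contributions}

The algorithms and the form of the bound are those of~\cite{kazemi}. Our contributions concern the proof, and Table~\ref{tab:compare} compares the two arguments.

\begin{itemize}
\item We obtain Theorems~1--3 of~\cite{kazemi} together, from one scalar inequality and one decomposition of the global gradient. We use no tail bound, no independence between devices, and no result from detection theory.

\item We include the first global round, which the proof in~\cite{kazemi} does not cover, without adding a term to the bound.

\item The same calculation replaces $2(1-\rho)\zeta$ by $(1-\rho)\zeta$. A scalar example shows that no smaller multiple is possible.
\end{itemize}

\textit{Notation:} Vectors are bold, $[\mathbf{a}]_i$ is a coordinate of $\mathbf{a}$, and $x_+=\max\{x,0\}$. The map $\sgn$ acts on each coordinate. Every occurrence of $\sgn(0)$ may take any value in $[-1,1]$, possibly at random, which covers abstention and all tie-breaking rules.

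\begin{table}[t]
\caption{Ingredients of the two proofs}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabularx}{\columnwidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\hline
 & Proof in~\cite{kazemi} & Present proof\\
\hline
Noise & Sign-error events and Markov's inequality & Inequality~\eqref{eq:pointwise}\\
Voting & Case distinction, Cantelli's inequality, independence, optimal decoding & The same inequality\\
Local drift & Recursion over local steps & Identity~\eqref{eq:split}\\
Correction & Second pass through the analysis & The same identity\\
First round & Not treated & Inequality~\eqref{eq:first}\\
\hline
\end{tabularx}
\end{table}

\section{The Edge--Cloud Model}

A cloud server coordinates $Q$ edge servers. Edge $q$ serves a nonempty set $\mathcal{V}^q$ of devices, which together hold $D_q$ of the $N$ training samples. Device $k\in\mathcal{V}^q$ has loss $f_{qk}$, and the edge loss $\F_q$ is the average of these losses weighted by dataset size. With $p_q=D_q/N$, so that $\sum_qp_q=1$, the objective is
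\[
\F(\bw)=\sum_{q=1}^Q p_q\F_q(\bw),\qquad \bw\in\mathbb{R}^d .
\]
Training starts from a fixed model $\bw^{(0)}$ and lasts $T_G\ge1$ global rounds. Each round has $T_E\ge1$ local steps with step-size $\mu>0$ and batch-size $B$.

\section{The \DC\ Algorithm}

We first recall the method and then state the bound.

\subsection{Update Rules}

Fix $\rho\in[0,1]$ and set $\bd_q^{(-1)}=\mathbf{0}$ for all $q$. Round $t\ge0$ proceeds as follows.
\begin{enumerate}
\item \textbf{Broadcast:} Every edge starts from $\bv_q^{(t,0)}=\bw^{(t)}$.

\item \textbf{Local voting:} For $\tau=0,\dots,T_E-1$, each device draws a stochastic gradient $\hat{\bg}_{qk}^{(t,\tau)}$ at $\bv_q^{(t,\tau)}$, corrects it, and sends its sign. The edge computes
\begin{align*}
\bs_q^{(t,\tau)}&=\sgn\Big(\sum_{k\in\mathcal{V}^q}\sgn\big(\hat{\bg}_{qk}^{(t,\tau)}+\rho\bd_q^{(t-1)}\big)\Big),\\
\bv_q^{(t,\tau+1)}&=\bv_q^{(t,\tau)}-\mu\,\bs_q^{(t,\tau)}.
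\end{align*}

\item \textbf{Cloud aggregation:} The model and the corrections for the next round are
\begin{align*}
\bw^{(t+1)}&=\sum_{q}p_q\bv_q^{(t,T_E)},\\
\bd_q^{(t)}&=\nabla\F(\bw^{(t)})-\nabla\F_q(\bw^{(t)}).
\end{align*}
\end{enumerate}
For $\rho>0$ this is \DC~\cite[Algorithm~2]{kazemi}, and for $\rho=0$ it is \Hier~\cite[Algorithm~1]{kazemi}.

\subsection{Convergence Analysis}

We use the assumptions of~\cite{kazemi}, with the pair of norms used in its proofs.

\begin{itemize}
\item[$\blacktriangleright$] \textbf{A1) Lower bound:} $\F(\bw)\ge\F^\star$ for every $\bw$.

\item[$\blacktriangleright$] \textbf{A2) Smoothness:} For all $q$, $\bv$, and $\bw$,
\[
\|\nabla\F_q(\bv)-\nabla\F_q(\bw)\|_1\le L\|\bv-\bw\|_\infty .
\]
The average $\F$ inherits this property, and integration along a segment gives
\begin{equation}\label{eq:smooth}
\F(\bv)\le\F(\bw)+\langle\nabla\F(\bw),\bv-\bw\rangle+\tfrac L2\|\bv-\bw\|_\infty^2 .
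\end{equation}

\item[$\blacktriangleright$] \textbf{A3) Gradient noise:} Conditionally on the history before step $(t,\tau)$, each $\hat{\bg}_{qk}^{(t,\tau)}$ has mean $\nabla\F_q(\bv_q^{(t,\tau)})$, and each of its coordinates has variance at most $\sigma^2/B$. Each coordinate therefore has mean absolute deviation at most $\nu=\sigma/\sqrt B$.

\item[$\blacktriangleright$] \textbf{A4) Dissimilarity:} For every $\bw$,
\[
\sum_qp_q\|\nabla\F_q(\bw)-\nabla\F(\bw)\|_1\le\zeta .
\]
\end{itemize}

For single-device clusters, A3 is the usual mini-batch assumption. For larger clusters, the common mean expresses the hypothesis that data are IID within a cluster. In~\cite[Appendix~C]{kazemi} that hypothesis is used in a stronger form, with the devices supplying independent copies of one estimator of the edge gradient.

All the probability that we need is contained in the following lemma.

\begin{lemma}\label{lem:vote}
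Let $X_1,\dots,X_M$ be real random variables, possibly dependent, with $\E\{X_k\}=m$ and $\E\{|X_k-m|\}\le\nu$ for all $k$. Then $s=\sgn\big(\sum_k\sgn(X_k)\big)$ satisfies
\[
\E\{|m|-ms\}\le2\nu .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:vote}.
\end{proof}

\begin{theorem}\label{thm:main}
Under A1--A4, for every $\rho\in[0,1]$ and all cluster sizes,
\begin{equation}\label{eq:main}
\frac1{T_G}\sum_{t=0}^{T_G-1}\E\big\{\|\nabla\F(\bw^{(t)})\|_1\big\}
\le\frac{\F(\bw^{(0)})-\F^\star}{\mu T_GT_E}+C_\rho,
\end{equation}
where
\[
C_\rho=(1-\rho)\zeta+\frac{2\sigma d}{\sqrt B}+\Big(\frac{(3+8\rho)T_E}{2}-1\Big)L\mu .
\]
Assumption A4 is not needed when $\rho=1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
The constant in~\cite[Theorem~2]{kazemi} is $C_{dc}=C_\rho+(1-\rho)\zeta\ge C_\rho$. That theorem thus follows by taking one device per cluster. Setting also $\rho=0$ gives~\cite[Theorem~1]{kazemi}, and general cluster sizes give~\cite[Theorem~3]{kazemi}.
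\end{remark}

Substitution in~\eqref{eq:main} recovers the rate in~\cite[Corollary~1]{kazemi}.

\begin{corollary}
Under A1--A3, with $\rho=1$, $\mu=1/\sqrt{T_G}$, and $B=T_G$, the left side of~\eqref{eq:main} is at most
\[
\frac1{\sqrt{T_G}}\Big(\frac{\F(\bw^{(0)})-\F^\star}{T_E}+2\sigma d+\Big(\frac{11T_E}2-1\Big)L\Big).
\]
\end{corollary}

\section{Sharpness of the Heterogeneity Term}\label{sec:example}

The following example explains two features of the result and is not used in the proof. Take $d=1$ and two equally weighted single-device clusters with exact gradients. For $L,\zeta>0$, let
\[
\F_1(w)=\tfrac L2w^2+\zeta w,\qquad \F_2(w)=\tfrac L2w^2-\zeta w .
\]
Then A1--A4 hold with $\sigma=0$ and $\F^\star=0$. At a local model $v$, the devices take the signs of $Lv\pm\zeta$ in round $0$, and of $Lv\pm(1-\rho)\zeta$ afterwards. Let $w^{(0)}=\gamma/L$ with $\gamma>0$. In any round that starts from this point, $|Lv|\le\gamma+L\mu T_E$.

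\begin{itemize}
\item \textbf{The coefficient of $\zeta$.} Suppose that $\rho<1$ and $\gamma+L\mu T_E<(1-\rho)\zeta$. The two edges then always step in opposite directions, so the cloud model never moves and the left side of~\eqref{eq:main} equals $\gamma$. Letting $T_G\to\infty$ and then $\mu\to0$ removes every term on the right except $(1-\rho)\zeta$. Since $\gamma$ can be arbitrarily close to $(1-\rho)\zeta$, this term cannot be replaced by a smaller multiple of it.

\item \textbf{The first round.} Suppose that $\rho=1$ and $\gamma+L\mu T_E<\zeta$. Round $0$ still gives $w^{(1)}=w^{(0)}$. For small $\mu$ we have $C_{dc}<\gamma$, so the one-round estimate
\[
|\F'(w^{(t)})|\le\frac{\F(w^{(t)})-\F(w^{(t+1)})}{\mu T_E}+C_{dc}
\]
fails at $t=0$. Its derivation in~\cite[Appendix~B]{kazemi} evaluates the correction at $\bw^{(t-1)}$ and applies only for $t\ge1$. The first round therefore needs its own argument, and Theorem~\ref{thm:main} confirms that the bound stated in~\cite{kazemi} is correct.
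\end{itemize}

\section{Conclusion}

We gave a single elementary proof of the convergence bounds for \Hier\ and \DC\ with majority voting. Measuring a vote against its own mean leaves only centered noise, which a count of the voters controls. The other errors are bounded deterministically, and the fact that the corrections sum to zero halves their cost. This yields the sharp heterogeneity term and leaves enough room in the original constant to pay for the uncorrected first round.

\appendices

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}

The case $m=0$ is trivial, and by symmetry we may assume $m>0$. For every outcome,
\begin{equation}\label{eq:pointwise}
m(1-s)\le\frac4M\sum_{k=1}^M(m-X_k)_+ .
\end{equation}
Indeed, the left side vanishes if $s=1$. Otherwise at least $M/2$ of the $X_k$ are nonpositive, so the right side is at least $2m$. Since $m-X_k$ has mean zero, $\E\{(m-X_k)_+\}=\frac12\E\{|m-X_k|\}\le\nu/2$. Taking expectations in~\eqref{eq:pointwise} proves the lemma.\hfill$\square$

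\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\eta=\mu T_E$. Since all votes lie in $[-1,1]^d$,
\begin{equation}\label{eq:moves}
\|\bv_q^{(t,\tau)}-\bw^{(t)}\|_\infty\le\tau\mu,\quad
\|\bw^{(t+1)}-\bw^{(t)}\|_\infty\le\eta .
\end{equation}
In particular, all expectations below are finite. Write
\begin{gather*}
G_t=\E\{\|\nabla\F(\bw^{(t)})\|_1\},\quad
\Delta_t=\E\{\F(\bw^{(t)})\}-\F^\star,\\
K=2d\nu+(T_E-1)L\mu+L\eta/2 ,
\end{gather*}
so that $C_\rho=K+(1-\rho)\zeta+4\rho L\eta$. We bound the sum of the quantities
\[
e_t=G_t-(\Delta_t-\Delta_{t+1})/\eta-K .
\]

\emph{One round.} Fix $t$, and let $\bg=\nabla\F(\bw^{(t)})$ and $\bu=\sgn(\bg)$. We have $\|\bg\|_1=\langle\bg,\bu\rangle$ and $\bw^{(t)}-\bw^{(t+1)}=\mu\sum_{\tau,q}p_q\bs_q^{(t,\tau)}$. Hence~\eqref{eq:smooth} and~\eqref{eq:moves} give
\begin{equation}\label{eq:descent}
e_t+K\le\frac{L\eta}2+\frac1{T_E}\sum_{\tau,q}p_q\,\E\big\{\langle\bg,\bu-\bs_q^{(t,\tau)}\rangle\big\}.
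\end{equation}
Fix $\tau$ as well, omit the superscript $(t,\tau)$, and split
\begin{equation}\label{eq:split}
\begin{aligned}
\bg={}&\underbrace{\nabla\F_q(\bv_q)+\rho\bd_q^{(t-1)}}_{\bmm_q}
+\underbrace{\bd_q^{(t)}-\rho\bd_q^{(t-1)}}_{\br_q}\\
&+\big(\nabla\F_q(\bw^{(t)})-\nabla\F_q(\bv_q)\big).
\end{aligned}
\end{equation}
We pair each of the three terms with $\bu-\bs_q$.
\begin{itemize}
\item Given the history, $\bmm_q$ is the mean of every corrected gradient in cluster $q$. Since $\langle\bmm_q,\bu\rangle\le\|\bmm_q\|_1$, Lemma~\ref{lem:vote}, applied conditionally in each coordinate, gives $\E\{\langle\bmm_q,\bu-\bs_q\rangle\}\le2d\nu$.

\item The corrections of each round have weighted sum zero, so $\sum_qp_q\br_q=\mathbf{0}$. As $\bu$ does not depend on $q$, it drops out, and $\sum_qp_q\langle\br_q,\bu-\bs_q\rangle\le\sum_qp_q\|\br_q\|_1$.

\item By A2 and~\eqref{eq:moves}, the last term contributes at most $2\tau L\mu$, whose average over $\tau$ is $(T_E-1)L\mu$.
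\end{itemize}
Substituting in~\eqref{eq:descent} and cancelling $K$, we obtain
\begin{equation}\label{eq:round}
e_t\le\sum_qp_q\,\E\big\{\|\bd_q^{(t)}-\rho\bd_q^{(t-1)}\|_1\big\}.
\end{equation}
For $t\ge1$, A2 and~\eqref{eq:moves} give $\|\bd_q^{(t)}-\bd_q^{(t-1)}\|_1\le2L\eta$. Writing $\br_q=(1-\rho)\bd_q^{(t)}+\rho(\bd_q^{(t)}-\bd_q^{(t-1)})$ and using A4, we get
\begin{equation}\label{eq:later}
e_t\le(1-\rho)\zeta+2\rho L\eta\qquad(t\ge1).
\end{equation}

\emph{The first round.} We have $e_0\le\zeta$ by~\eqref{eq:round}. Also $e_0\le2G_0$ by~\eqref{eq:descent}, because $K\ge L\eta/2$. Thus $e_0\le(1-\rho)\zeta+2\rho G_0$. To bound $G_0$, apply~\eqref{eq:smooth} with $\bw=\bw^{(T_G)}$ and $\bv=\bw-2\eta\sgn(\nabla\F(\bw))$. By A1, this yields $2G_{T_G}\le\Delta_{T_G}/\eta+2L\eta$. Moreover, $G_0\le G_{T_G}+T_GL\eta$ by A2 and~\eqref{eq:moves}. Therefore
\begin{equation}\label{eq:first}
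e_0\le(1-\rho)\zeta+2\rho(T_G+1)L\eta+\rho\Delta_{T_G}/\eta .
\end{equation}

\emph{Summation.} Add~\eqref{eq:first} to the $T_G-1$ inequalities~\eqref{eq:later}. The multiples of $L\eta$ total $4\rho T_GL\eta$ and the $\Delta_t$ telescope, so
\[
\sum_{t=0}^{T_G-1}G_t\le\frac{\Delta_0-(1-\rho)\Delta_{T_G}}{\eta}+T_GC_\rho .
\]
Since $\Delta_{T_G}\ge0$, division by $T_G$ gives~\eqref{eq:main}. Both uses of A4 carry the weight $1-\rho$, so they can be omitted when $\rho=1$.\hfill$\square$

\end{document}
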